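# Inverting Differentially Private Two-Sided Tests for Binomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\epsilon$-differential privacy (DP), every point null for a binomial proportion has a uniformly most powerful unbiased (UMPU) test. We determine the privacy budget needed to invert these tests into a confidence set. The budget $\epsilon$ is generally insufficient: at 95% coverage, no uniformly most accurate unbiased $\epsilon$-DP confidence set exists for any $\epsilon>0$ and any sample size $n\ge 21$. We construct an interval that inverts the tests exactly with budget $\operatorname{arccosh}(e^\epsilon)$, which is about $\sqrt{2\epsilon}$ for small $\epsilon$. For every $\epsilon$, no smaller budget suffices at large $n$. If the set may be disconnected, the least budget falls to $(\kappa(\alpha)+o(1))\,\epsilon\log(1/\epsilon)$ as $\epsilon\to0$ with $n\ge1/\epsilon$, where $\kappa(\alpha)$ is an explicit function of the level. The lower bound uses the Hilbert transform, and the matching mechanism releases a noisy count modulo a random period.

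**Keywords:** Test Inversion, Unbiased Test, Confidence Set, Tulap Distribution, Hilbert Transform

## 1 Introduction

Optimal confidence sets are classically obtained by testing every parameter value and reporting those that are accepted. In this way, uniformly most powerful unbiased (UMPU) tests yield uniformly most accurate unbiased (UMAU) sets. Under differential privacy (DP; Dwork et al., 2006), this argument has a gap. Each test protects a single decision, while the confidence set publishes all of the decisions together.

The decisions may be coupled in any way, and a good coupling can close the gap. For one-sided hypotheses about a proportion, one noisy count implements all of the optimal tests at no extra cost. We ask about the two-sided case: *what is the smallest privacy budget of a confidence set that inverts the DP-UMPU tests?* The answer depends strongly on whether the set must be an interval.

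**Related work** Awan and Slavković (2018) found the optimal one-sided DP tests for binomial data using the Tulap distribution. Awan and Slavković (2020), cited below as AS with the numbering of the arXiv version, derived the DP-UMPU tests. Their Proposition 3.8 states that these tests give a DP-UMAU interval at the same budget. Our results show that this statement is false, and Remark 2.3 locates the error. Awan and Vadhan (2023) extended the one-sided theory to $f$-DP and showed that any single private test comes with a private $p$-value. They also gave a two-sample problem with no UMPU test. In our problem, each optimal test exists, and the obstacle is their joint release. Private intervals and near-optimal tests are also studied by Karwa and Vadhan (2018), Kao and Reiter (2025), and Chen et al. (2026).

Discrete Laplace noise is optimal for a count in broad classes of monotone decision problems (Ghosh et al., 2012; Schmutte and Yoder, 2022). Gupte and Sundararajan (2010) characterized its post-processings, and Hillebrand et al. (2026) give the deconvolution formula that we use. Either result readily implies that budget $\operatorname{arccosh}(e^\epsilon)$ suffices to simulate the tests. What we add is that the simulation yields an interval, and that no mechanism of any kind yields one more cheaply for all $n$.

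Our lower bound for sets adapts the Hilbert matrix argument for triangular truncation (Kwapień and Pełczyński, 1970), and its constant comes from a theorem of Stein and Weiss (1959). The matching mechanism writes $|t|$ as a mixture of periodic functions, an idea going back to von Neumann and Schoenberg (1941).

**Our contributions** Section 2 describes how the DP-UMPU test moves with the null value. In Section 3.2, we show that no DP-UMAU set exists once $n>1+1/(\alpha(1+e^{-\epsilon}))$. As $\epsilon\to0$, this threshold is correct up to an additive constant. For small $\epsilon$ and large $n$, we also show that no optimum exists within the class of intervals.

In Section 3.3, we prove that the least budget of an inverting interval converges to $\operatorname{arccosh}(e^\epsilon)$ as $n\to\infty$, for every $\epsilon$ and every $\alpha\le1/2$. In Section 4, we prove that the least budget of an inverting set is asymptotic to $\kappa(\alpha)\epsilon\log(1/\epsilon)$. We also show that at least half of this is needed by any set that is merely as accurate as the tests. Section 5 discusses limitations, and Section 6 contains the full proofs.

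## 2 Hypothesis testing

### 2.1 Background and notation

Throughout, $n\ge2$, $\epsilon>0$, $0<\alpha\le1/2$, and $X\sim\mathrm{Binom}(n,\theta)$ is the sum of $n$ sensitive bits, with $\theta\in(0,1)$. We work with pure DP. Randomly permuting the bits preserves both the privacy of a mechanism and its output distribution under every $\theta$. We may therefore describe a mechanism by its output laws $Q_x$ given $X=x$. It is $\epsilon$-DP if
$$Q_x(S)\le e^\epsilon Q_{x'}(S)\qquad\text{for all events }S\text{ and all }|x-x'|=1.$$
A test $\phi$ is $\epsilon$-DP if the mechanism that rejects with probability $\phi(x)$ is. We write $P_\theta$ and $\mathbb E_\theta$ for probability and expectation over both the data and the mechanism.

The distribution $\mathrm{DLap}(e^{-\epsilon})$ has mass $\tanh(\epsilon/2)e^{-\epsilon|z|}$ at $z\in\mathbb Z$, and adding it to $X$ is $\epsilon$-DP. Its convolution with $\mathrm{Unif}(-1/2,1/2)$ is the Tulap distribution, whose cdf and density we denote by $F$ and $f$. Summing geometric series gives $F(-1/2)=1/(1+e^\epsilon)$ and
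$$F(t+1)=e^\epsilon F(t)\ \ (t\le-\tfrac12),\qquad 1-F(t+1)=e^{-\epsilon}(1-F(t))\ \ (t\ge-\tfrac12).\tag{1}$$
For almost every $t$,
$$f(t\pm1)\le e^\epsilon f(t),\qquad 1-e^{-\epsilon}\le\frac{f(t)}{\min\{F(t),1-F(t)\}}\le e^\epsilon-1.\tag{2}$$
By integration, the first inequality also holds with $F$ or $1-F$ in place of $f$.

For bounded $h:\mathbb Z\to\mathbb R$, let $\Delta^2h(x)=h(x+1)-2h(x)+h(x-1)$. If $G\sim\mathrm{DLap}(e^{-\epsilon'})$, then
$$\mathbb E\,h^\sharp(x+G)=h(x),\qquad\text{where } h^\sharp=h-\frac{\Delta^2h}{2\cosh\epsilon'-2}\tag{3}$$
(Hillebrand et al., 2026, Theorem 1). Indeed, applying $\sharp$ to the mass function of $G$ gives the unit mass at zero.

### 2.2 The DP-UMPU tests as the null varies

**Theorem 2.1** (AS, Theorem 2.22). *For each $\theta_0\in(0,1)$, there are $k,m\in\mathbb R$ such that*
$$\phi_{\theta_0}(x)=F(|x-k|-m)$$
*satisfies $\mathbb E_{\theta_0}\phi_{\theta_0}(X)=\alpha$ and $\mathbb E_{\theta_0}(X-n\theta_0)\phi_{\theta_0}(X)=0$. Any such test is UMPU at level $\alpha$ among $\epsilon$-DP tests of $\theta=\theta_0$ against $\theta\ne\theta_0$.*

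We call $k$ the *center* of the test, and use the same formula for all real $x$. The power is denoted $\beta^*(\theta_0,\theta)=\mathbb E_\theta\phi_{\theta_0}(X)$.

**Lemma 2.2.**

1. *The pair $(k,m)$ is unique and continuous in $\theta_0$. It satisfies $0<k<n$ and $F(-m)\le\alpha$, and $k=n/2$ when $\theta_0=1/2$.*
2. *Both $k-m$ and $k+m$ are nondecreasing in $\theta_0$.*
3. *The center takes every value in $(1/2,n-1/2)$.*
4. *If $k$ is an integer, then $\phi_{\theta_0}(k\pm1)=e^\epsilon\phi_{\theta_0}(k)$.*

For $j=1,\dots,n-1$, fix a null value $\theta_j$ with center $j$, and write $\phi_j=\phi_{\theta_j}$. By part 2, $\theta_1<\dots<\theta_{n-1}$.

**Remark 2.3.** Let $Z$ be $X$ plus Tulap noise. Proposition 3.8 of AS identifies $\phi_{\theta_0}$ with the rule that rejects when $|Z-k|\ge m$. That rule rejects with probability $F(x-k-m)+F(k-x-m)$, whereas $\phi_{\theta_0}(x)$ is the *maximum* of these two terms. The rule therefore has size greater than $\alpha$.

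No other function of $Z$ repairs this. Every test based on $Z$ satisfies $\Delta^2\phi\le(2\cosh\epsilon-2)\phi$, because the discrete Laplace mass function does. In contrast, $\Delta^2\phi_j(j)=(2e^\epsilon-2)\phi_j(j)$. The one-sided results of AS, and the coverage of the intervals in their Proposition 3.9, are unaffected.

## 3 Confidence intervals

### 3.1 Background and notation

A confidence set is a mechanism whose output is a set $C\subset(0,1)$, with $1\{\theta_0\in C\}$ jointly measurable in $\theta_0$ and the output. It is a confidence interval if $C$ is always an interval. We allow the empty interval, which can be replaced by a uniformly random point without changing any coverage probability. All intervals that we construct are closed in $(0,1)$.

**Definition 3.1.** Let $\beta_C(\theta_0,\theta)=P_\theta(\theta_0\notin C)$.

1. $C$ is *unbiased*, with coverage $1-\alpha$, if $\beta_C(\theta_0,\theta_0)\le\alpha\le\beta_C(\theta_0,\theta)$ for all $\theta\ne\theta_0$. By continuity, $\beta_C(\theta_0,\theta_0)=\alpha$ in this case.
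2. $C$ is *UMAU* in a class if it is unbiased and $\beta_C\ge\beta_{C'}$ for every unbiased $C'$ in the class.
3. $C$ *inverts* the tests if $\beta_C=\beta^*$. By completeness of the binomial family, this is equivalent to $Q_x(\theta_0\notin C)=\phi_{\theta_0}(x)$ for all $x$ and $\theta_0$.

AS define unbiasedness by $P_\theta(\theta_0\in C)\le P_\theta(\theta\in C)$, which gives a larger class. An optimal member of that class must be as accurate as the data-free interval that equals $(0,1)$ with probability $1-\alpha$ and is otherwise empty. It is then unbiased in our sense, so our nonexistence results hold under either definition.

**Proposition 3.2.** *An $\epsilon$-DP confidence set is UMAU among $\epsilon$-DP sets if and only if it inverts the tests.*

*Proof.* Every unbiased $\epsilon$-DP set has $\beta_C\le\beta^*$, by post-processing and Theorem 2.1. For any one $\theta_0$, this bound is attained: include $\theta_0$ when $\phi_{\theta_0}$ accepts, and include all other points with probability $1-\alpha$, independently of the data. ∎

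### 3.2 Inversion at the original budget

**Theorem 3.3.**

1. *If $n\ge4$, no $\epsilon$-DP interval inverts the tests.*
2. *If $\alpha(n-1)(1+e^{-\epsilon})>1$, there is no UMAU $\epsilon$-DP confidence set.*
3. *If $\alpha(n+1)e^{n\epsilon}(1+e^\epsilon)\le1$, there is one.*

*Proof Sketch.* The test $\phi_j$ meets the privacy constraint with equality. Hence, on the event that $\theta_j$ is excluded, the likelihood of the output falls until $x=j$ and rises afterwards. These shapes are incompatible for different $j$, so at most one $\theta_j$ is ever excluded. However, each must be excluded with probability at least $\alpha$. ∎

For $\alpha=.05$, part 2 applies to every $\epsilon$ when $n\ge21$. As $\epsilon\to0$, parts 2 and 3 place the threshold within one of $n=1/(2\alpha)$. An interval might still be best among intervals without attaining $\beta^*$. The next result rules this out under strong privacy.

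**Theorem 3.4.** *There are $n_0$ and $\epsilon_0>0$, depending only on $\alpha$, such that no interval is UMAU among $\epsilon$-DP intervals when $n\ge n_0$ and $\epsilon\le\epsilon_0$.*

### 3.3 The exact budget for intervals

We now keep the tests at budget $\epsilon$ and give the confidence set a larger budget $\epsilon'$. Let $\epsilon_{\rm int}(n)$ be the infimum of the $\epsilon'$ for which an $\epsilon'$-DP interval inverts the tests. Define $\epsilon_{\rm set}(n)$ in the same way for arbitrary sets.

> **Algorithm 1: An interval that inverts the DP-UMPU tests**
>
> INPUT: $n,\epsilon,\alpha,X$
>
> 1. Set $\epsilon'=\operatorname{arccosh}(e^\epsilon)$.
> 2. Draw $Z=X+\mathrm{DLap}(e^{-\epsilon'})$ and an independent $U\sim\mathrm{Unif}(0,1)$.
> 3. Set $\displaystyle\psi(\theta_0)=\frac{2e^\epsilon\phi_{\theta_0}(Z)-\phi_{\theta_0}(Z-1)-\phi_{\theta_0}(Z+1)}{2(e^\epsilon-1)}$.
>
> OUTPUT: $C=\{\theta_0:\psi(\theta_0)\le U\}$

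**Theorem 3.5.** *For every $n$, Algorithm 1 is $\operatorname{arccosh}(e^\epsilon)$-DP, always outputs an interval, and inverts the tests.*

**Theorem 3.6.** *If $\cosh\epsilon'<e^\epsilon$, then for all sufficiently large $n$, no $\epsilon'$-DP interval inverts the tests. Consequently,*
$$\sup_n\epsilon_{\rm int}(n)=\lim_{n\to\infty}\epsilon_{\rm int}(n)=\operatorname{arccosh}(e^\epsilon).$$

*Proof Sketch.* The tests $\phi_i$ and $\phi_{i+1}$ slope in opposite directions between $x=i$ and $x=i+1$. This forces the interval to end between $\theta_i$ and $\theta_{i+1}$ with a certain probability. By privacy, such endpoints also occur at nearby counts $x=j$, where they can exclude $\theta_j$. Comparing their total probability with $\phi_j(j)$, and averaging over $j$, gives $\cosh\epsilon'\ge e^\epsilon$ in the limit. ∎

The limit does not depend on $\alpha$. For $\epsilon=1$, $.1$ and $.01$, it is approximately $1.657$, $.455$ and $.142$.

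## 4 Confidence sets

### 4.1 The sharp budget for sets

The proof of Theorem 3.6 uses the fact that an interval has only two endpoints. Without this restriction, inversion is much cheaper for small $\epsilon$. Define
$$J(a)=\int_0^a\log\cot\frac{\pi u}{2}\,du=\frac2\pi\sum_{j=1,3,5,\dots}\frac{\sin(\pi ja)}{j^2},\qquad \kappa(\alpha)=\frac{\alpha}{J(\alpha)}.$$
The function $J$ is concave on $[0,1]$, and $\kappa(.05)\approx.282$.

**Theorem 4.1.** *Fix $\alpha\in(0,1/2]$. As $\epsilon\to0$, uniformly in $n\ge1/\epsilon$,*
$$\epsilon_{\rm set}(n)=(\kappa(\alpha)+o(1))\,\epsilon\log(1/\epsilon).$$

The lower bound rests on the following lemma. In its applications, $B$ is the set of excluded null values and $q$ is the likelihood of the output. The hypothesis then says that every power function has a V-shaped minimum at its own null value.

**Lemma 4.2.** *Let $B$ be a random measurable subset of $[0,1]$. Let $q$ be a random $L$-Lipschitz function on $[0,1]$ that is a linear combination, with bounded coefficients, of finitely many fixed continuous, piecewise $C^2$ functions. Set $p(s,t)=\mathbb E[1\{s\in B\}q(t)]$. Suppose that, for some $\lambda\ge0$ and $0<\tau<1/4$,*
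$$p(s,t)-p(s,s)\ge\lambda(|t-s|-\tau)_+\qquad\text{for all }s,t\in(0,1).$$

1. *We have $\lambda(\log(1/\tau)-3)\le L\,J(\mathbb E|B|)$.*
2. *If the complement of $B$ is always an interval, then $\lambda(1-4\tau)\le8L\tau$.*

### 4.2 A periodic mechanism

Discrete Laplace noise with a small budget can reproduce $\phi_{\theta_0}$ everywhere except at its corner. Algorithm 2 supplies the corner through a second release, whose likelihood is a triangle wave with a random period. Because a triangle wave has many corners, one draw serves many null values.

Let $\|y\|$ be the distance from $y$ to the nearest integer, and let $g(y)=1/4-\|y\|$. For fixed $\eta\in(0,1)$, set
$$\ell=\log(1/\epsilon),\qquad\rho=\epsilon\ell^{1/4},\qquad\epsilon_1=\epsilon\ell^{3/4},\qquad\omega_0=\epsilon\ell^{5/4},$$
$$\Lambda=\int_{\omega_0}^{1/2}\frac{\pi^2\omega}{\sin^2(\pi\omega)}\,d\omega,\qquad\epsilon_2=\frac{\kappa(\alpha)\,\epsilon\Lambda}{1-\eta}.$$

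> **Algorithm 2: A set that inverts the DP-UMPU tests**
>
> INPUT: $n,\epsilon,\alpha,\eta,X$
>
> 1. Draw $\Omega\in[\omega_0,1/2]$ with density $\pi^2\omega/(\Lambda\sin^2(\pi\omega))$. Then draw $Y\in[0,1)$ with density $1+(\epsilon_2/\Omega)\,g(y-\Omega X)$.
> 2. Using independent randomness, draw $Z=X+\mathrm{DLap}(e^{-\epsilon_1})$ and $U\sim\mathrm{Unif}(0,1)$.
> 3. For each integer $j$, set $A_j=1\{\|Y-\Omega j\|>(1-\alpha)/2\}$.
> 4. For each $\theta_0$, write $k=j+s$ with $j=\lfloor k\rfloor$, and set $A=(1-s)A_j+sA_{j+1}$. For $x\in\mathbb Z$, let $K(x)$ be the mean of $A$ when step 1 is run with $X=x$. Set
> $$\chi(x)=\frac{(1-\eta)F(-m)}{\alpha\cosh(\rho(x-k))},\qquad h=\phi_{\theta_0}-\chi K,\qquad\psi(\theta_0)=h^\sharp(Z)+\chi^\sharp(Z)A,$$
> where $\sharp$ is the operation in (3) with $\epsilon'=\epsilon_1$.
>
> OUTPUT: $C=\{\theta_0:\psi(\theta_0)\le U\}$

**Proposition 4.3.** *Fix $\alpha$ and $\eta$. For all sufficiently small $\epsilon$ and all $n$, Algorithm 2 inverts the tests. Its privacy budget is at most $(1+o(1))\kappa(\alpha)\epsilon\ell/(1-\eta)$, uniformly in $n$.*

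*Proof Sketch.* The law of $\Omega$ makes $K$ a multiple of $|x-k|$ plus a function with small second differences. Subtracting $\chi K$ thus removes the corner of $\phi_{\theta_0}$. The remainder is smooth enough that $\psi$ lies in $[0,1]$, and (3) shows that $\psi$ has the right mean. ∎

### 4.3 Sets that are at least as accurate as the tests

A set with a larger budget could be more accurate than the tests. Allowing this does not change the order in Theorem 4.1, and intervals remain polynomially more expensive than sets.

**Proposition 4.4.** *Fix $\alpha$, and let $\epsilon\to0$ with $n\ge1/\epsilon$. If $C$ is an unbiased $\epsilon'$-DP set with $\beta_C\ge\beta^*$, then*
$$\epsilon'\ge(\tfrac12\kappa(\alpha)-o(1))\,\epsilon\log(1/\epsilon).$$
*If $C$ is also an interval, then $\epsilon'\ge c\,\epsilon^{2/3}$ for small $\epsilon$, where $c>0$ depends only on $\alpha$.*

## 5 Discussion and future directions

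Without privacy, an optimal family of two-sided binomial tests and an optimal confidence interval are the same object. Under pure DP, a single test costs $\epsilon$, an inverting set costs order $\epsilon\log(1/\epsilon)$, and an inverting interval costs order $\sqrt\epsilon$.

These results concern exact optimality. They do not imply that the usual Tulap intervals are much too wide. In particular, for fixed $\epsilon$ and large $n$, the proof of Theorem 3.6 uses events of very small probability.

Several questions remain open. The constant $n_0$ that we obtain in Theorem 3.4 is large, and we do not know whether that theorem extends to every $\epsilon$. Under the weaker requirement $\beta_C\ge\beta^*$, our bounds leave a factor of two for sets, and the range from $\epsilon^{2/3}$ to $\epsilon^{1/2}$ for intervals. We have also not treated $(\epsilon,\delta)$-DP with $\delta>0$.

## 6 Detailed proofs and technical lemmas

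For an $\epsilon'$-DP mechanism, the laws $Q_x$ have the same null sets. We write $r_x=dQ_x/dQ_0$, so that $r_0=1$ and $e^{-\epsilon'}\le r_{x+1}/r_x\le e^{\epsilon'}$. Inclusions between events are understood up to null sets. We also use the identity
$$\frac d{d\theta}\mathbb E_\theta h(X)=n\,\mathbb E[h(X'+1)-h(X')],\qquad X'\sim\mathrm{Binom}(n-1,\theta).\tag{4}$$
The second equation of Theorem 2.1 says that the power has derivative zero at $\theta_0$.

**Proof of Theorem 2.1.** We recall the argument of AS. For each $k$, the size equation determines $m$ continuously. The covariance of $X$ and $\phi_{\theta_0}(X)$ is positive for $k\le0$ and negative for $k\ge n$, so it vanishes at some $k\in(0,n)$.

Let $\phi$ be any unbiased level-$\alpha$ $\epsilon$-DP test. It satisfies the same two equations. By (1), the increments of $F^{-1}\circ\phi$ are at most one in absolute value. Thus $|x-k|-m-F^{-1}(\phi(x))$ is nonincreasing for $x\le k$ and nondecreasing for $x\ge k$, so $\{x:\phi_{\theta_0}(x)<\phi(x)\}$ consists of consecutive integers.

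The likelihood ratio $R(x)$ of $\theta$ to $\theta_0$ is convex. Hence some affine function $l$ satisfies $R\le l$ on that set and $R\ge l$ at the other integers. It follows that $\mathbb E_\theta(\phi_{\theta_0}-\phi)=\mathbb E_{\theta_0}(\phi_{\theta_0}-\phi)(R-l)\ge0$. Taking $\phi\equiv\alpha$ gives unbiasedness. ∎

**Proof of Lemma 2.2.**

1) The preceding proof shows that every solution has $0<k<n$, and clearly $F(-m)\le\alpha\le F(n-m)$. Two solutions have the same power function, so by completeness they agree on $\{0,\dots,n\}$. The values $F(k-m)$ and $F(n-k-m)$ at $0$ and $n$ then determine $(k,m)$. Continuity follows from boundedness, uniqueness, and continuity of the two equations. The symmetry $(x,\theta)\mapsto(n-x,1-\theta)$ gives the center at $\theta_0=1/2$.

2) Let $\theta<\theta'$ have parameters $(k,m)$ and $(k',m')$, and put $d=\phi_\theta-\phi_{\theta'}$. Unbiasedness gives $\mathbb E_\theta d\le0\le\mathbb E_{\theta'}d$. Suppose that $k-m>k'-m'$, so that $d(0)>0$. The function $|x-k|-|x-k'|$ is monotone, and $\mathbb E_\theta d\le0$. Hence there is $x_0\in\{1,\dots,n\}$ with $d(x)>0$ for $x<x_0$ and $d(x)\le0$ for $x\ge x_0$.

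The likelihood ratio $R$ of $\theta'$ to $\theta$ is strictly increasing, so $\mathbb E_{\theta'}d<R(x_0)\mathbb E_\theta d\le0$. This is a contradiction. The claim for $k+m$ follows by symmetry.

3) By (4), $\phi_{\theta_0}(1)-\phi_{\theta_0}(0)\to0$ as $\theta_0\to0$. Since $(k,m)$ is bounded, this forces $k\to1/2$. By symmetry, $k\to n-1/2$ as $\theta_0\to1$. The claim follows by continuity.

4) Under $\theta=k/n$, which maximizes $P_\theta(X=k)$, the probabilities of $k-1$ and $k+1$ are each at least half that of $k$. Hence $P_{\theta_0}(X=k)\le1/2$. Put $c=1/(1+e^\epsilon)$. If $-m>-1/2$, the test exceeds $c$ at $k$ and exceeds $1-c$ at every other integer. Its size then exceeds $1/2$, which is impossible. So $-m\le-1/2$, and (1) applies. ∎

**Proof of Theorem 3.3.** Suppose that an $\epsilon$-DP set $C$ inverts the tests. Define the events
$$R_j=\{\theta_j\notin C\},\qquad I_x=\{r_{x+1}=e^\epsilon r_x\},\qquad D_x=\{r_{x+1}=e^{-\epsilon}r_x\}.$$
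If $Q_{x+1}(S)=e^\epsilon Q_x(S)$, then $S\subset I_x$. The analogous statement holds for $D_x$. By Lemma 2.2(4), $R_j\subset D_{j-1}\cap I_j$, so $R_j$ and $R_{j+1}$ are disjoint.

We claim that $R_j\subset I_x$ also for $j<x\le n-1$. If not, (1) gives $1-\phi_j(x+1)=e^{-\epsilon}(1-\phi_j(x))$. Then $R_{j+1}\subset R_j^c\subset D_x$, and so $\phi_{j+1}(x+1)<\phi_{j+1}(x)$. This is false because $x\ge j+1$.

For $i<j$, we now have $R_i\subset I_{j-1}$ and $R_j\subset D_{j-1}$. Thus all of the $R_j$ are pairwise disjoint.

1) For an interval, $R_2\subset R_1\cup R_3$. This makes $R_2$ null, although $\phi_2>0$.

2) Let $p=Q_n(I_{n-1})$. Privacy of the complement gives $1-e^{-\epsilon}p\le e^\epsilon(1-p)$, that is, $p\le1/(1+e^{-\epsilon})$. Every $R_j$ lies in $I_{n-1}$, and $Q_n(R_j)=\lim_{\theta\to1}\beta^*(\theta_j,\theta)\ge\alpha$. Hence $(n-1)\alpha\le1/(1+e^{-\epsilon})$, contrary to the hypothesis. Now apply Proposition 3.2.

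3) Let $V_j(x)=\alpha e^{\epsilon|x-j|}$ for $0\le j\le n$, and let $V=\sum_jV_j\le1/2$. Output $j$ with probability $V_j(x)$, and a blank otherwise. This is $\epsilon$-DP, since for adjacent $x,x'$,
$$V(x')-V(x)\le(e^\epsilon-1)V(x)\le(e^\epsilon-1)(1-V(x')).$$
Each test satisfies $\phi_{\theta_0}\le\alpha e^{n\epsilon}\le1/(1+e^\epsilon)$ on $\{0,\dots,n\}$, so the first case of (1) applies throughout. With $j=\lfloor k\rfloor$, matching values at $j$ and $j+1$ therefore gives $\phi_{\theta_0}=uV_j+vV_{j+1}$ on $\{0,\dots,n\}$. Privacy of the test gives $u,v\ge0$, and $\min_x\phi_{\theta_0}(x)\le\alpha$ gives $u,v\le1$. Exclude $\theta_0$ with probability $u$ on output $j$, with probability $v$ on output $j+1$, and never otherwise. This inverts the tests. ∎

**Proof of Theorem 3.5.** Privacy follows by post-processing. Since $\phi_{\theta_0}$ satisfies the privacy constraints on all of $\mathbb Z$, we have $\psi\ge0$. The same argument for $1-\phi_{\theta_0}$ gives $\psi\le1$. Moreover, $\psi(\theta_0)=\phi_{\theta_0}^\sharp(Z)$, so (3) gives $Q_x(\theta_0\notin C)=\phi_{\theta_0}(x)$.

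Fix $Z=z$, and consider the null values with $k\le z$. Put $t=z-k-m$. Then
$$2(e^\epsilon-1)\psi(\theta_0)=2e^\epsilon F(t)-F(t+1)-\max\{F(t-1),\,F(k-m-z+1)\}.$$
By (2), both $2e^\epsilon F(t)-F(t+1)-F(t-1)$ and $2e^\epsilon F(t)-F(t+1)$ are nondecreasing in $t$. By Lemma 2.2, $t$ is nonincreasing in $\theta_0$, and $k-m$ is nondecreasing. On this range, $\psi$ is therefore the minimum of two nonincreasing functions.

By symmetry, $\psi$ is nondecreasing on the range $k\ge z$. Since $k$ is continuous and nondecreasing and $\psi$ is continuous, the sublevel sets of $\psi$ are intervals that are closed in $(0,1)$. ∎

**Proof of Theorem 3.6.** We may assume $\epsilon'>0$. Suppose that an $\epsilon'$-DP interval $C$ inverts the tests. Put $b=e^{-\epsilon'}$ and $a_j=\phi_j(j)$. For $1\le i\le n-2$, let
$$\mu_i(x)=Q_x(\theta_i\in C,\ \theta_{i+1}\notin C),\qquad\nu_i(x)=Q_x(\theta_i\notin C,\ \theta_{i+1}\in C).$$
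Then $\mu_i-\nu_i=\phi_{i+1}-\phi_i$. By Lemma 2.2(4), this difference equals $e^\epsilon a_{i+1}-a_i$ at $x=i$, and $a_{i+1}-e^\epsilon a_i$ at $x=i+1$. Subtracting these values and using privacy,
$$\begin{aligned}(e^\epsilon-1)(a_i+a_{i+1})&=\mu_i(i)-\mu_i(i+1)+\nu_i(i+1)-\nu_i(i)\\&\le(b^{-1}-1)\big(\mu_i(i+1)+\nu_i(i)\big).\end{aligned}\tag{5}$$

Because $C$ is an interval, the events defining $\mu_i$ for $i<j$ and $\nu_i$ for $i\ge j$ are pairwise disjoint. Each of them excludes $\theta_j$. Evaluating at $x=j$ and using privacy again,
$$a_j\ge\sum_{i<j}b^{\,j-i-1}\mu_i(i+1)+\sum_{i\ge j}b^{\,i-j}\nu_i(i).\tag{6}$$

Let $j_0=\lfloor n/2\rfloor$ and $S_r=\sum_{|j-j_0|\le r}a_j$. Take integers $r\ge0$ and $d\ge1$ with $r+d<j_0$. Sum (6) over $|j-j_0|\le r+d$, and keep only the terms with $j_0-r-1\le i\le j_0+r$. Each retained $\mu_i(i+1)$ and $\nu_i(i)$ has coefficient at least $(1-b^d)/(1-b)$. Since $(1-b)(b^{-1}-1)=2\cosh\epsilon'-2$, inequality (5) gives
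$$S_{r+d}\ge\gamma S_r,\qquad\gamma=(1-b^d)\,\frac{e^\epsilon-1}{\cosh\epsilon'-1}.$$
By hypothesis, we can fix $d$, independently of $n$, so that $\gamma>1$. Iterating and using $S_r\le n$,
$$a_{j_0}\le n\,\gamma^{-\lfloor(j_0-1)/d\rfloor}.\tag{7}$$

For a lower bound on $a_{j_0}$, let $m$ belong to $\theta_0=1/2$, and put $t=\sqrt{n/(2\alpha)}$. Chebyshev's inequality gives $\alpha\le\alpha/2+F(t-m)$. By Lemma 2.2(2), $m$ changes by no more than $k$ does as the null varies. Therefore
$$a_{j_0}\ge F(-m-\tfrac12)\ge(\alpha/2)\,e^{-\epsilon(t+3/2)}=e^{-O(\sqrt n)}.$$
This contradicts (7) for large $n$. ∎

**Proof of Lemma 4.2.**

1) Let $H$ be the Hilbert transform on $\mathbb T=\mathbb R/\mathbb Z$, with Fourier multiplier $-i\operatorname{sgn}(j)$. Stein and Weiss (1959) proved that, for measurable $E\subset\mathbb T$, the distribution of $|H1_E|$ depends only on $|E|$. For the arc $E=[-a/2,a/2]$,
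$$H1_E(u)=\frac1\pi\log\left|\frac{\sin\pi(u+a/2)}{\sin\pi(u-a/2)}\right|.$$
This function is odd and nonnegative on $(0,1/2)$, and its $L^1$ norm is $\frac4\pi\int_0^{a/2}\log\cot(\pi v)\,dv$. Hence $\|H1_E\|_1=\frac2\pi J(|E|)$ for every $E$.

Define $\sigma(u)=2\|u\|$ on $\mathbb T$, and put $E=\sigma^{-1}(B)$ and $\tilde q=q\circ\sigma$. Then $|E|=|B|$ and $|\tilde q'|\le2L$. Let
$$\mathcal S\tilde q(u)=\pi\int_0^{1/2}\frac{\tilde q(u+r)+\tilde q(u-r)-2\tilde q(u)}{\sin^2(\pi r)}\,dr.$$
The derivative $\tilde q'$ has uniformly bounded variation, so the numerator has $L^1(du)$ norm $O(r^2)$. This justifies the exchanges of integrals below. Fejér's identity $\int_0^{1/2}\sin^2(\pi jr)/\sin^2(\pi r)\,dr=|j|/2$ shows that $\mathcal S$ has multiplier $-2\pi|j|$. Thus $\mathcal S\tilde q=-H\tilde q'$, and
$$\int_E\mathcal S\tilde q=\int_{\mathbb T}(H1_E)\,\tilde q'\le\frac{4L}\pi J(|B|).\tag{8}$$

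Let $d(u)$ be the distance from $u$ to $\{0,1/2\}$. For $r\le d(u)$, we have $|\sigma(u\pm r)-\sigma(u)|=2r$. For larger $r$, we use only that $p(s,t)\ge p(s,s)$. Since $\sin(\pi r)\le\pi r$, for almost every $u$,
$$\mathbb E\big[1_E(u)\,\mathcal S\tilde q(u)\big]\ge\frac{2\lambda}\pi\int_0^{d(u)}\frac{(2r-\tau)_+}{r^2}\,dr\ge\frac{4\lambda}\pi\Big(\log\frac{2d(u)}\tau-1\Big).$$
The right side has integral $\frac{4\lambda}\pi(\log(1/\tau)-2-\log2)$ over $\mathbb T$. Compare this with the expectation of (8), and apply Jensen's inequality to $J$.

2) Put $r=2\tau$. The integral of $q(s+r)+q(s-r)-2q(s)$ over an interval $[u,v]\subset[r,1-r]$ equals
$$\int_{-r}^r(r-|z|)\big(q'(v+z)-q'(u+z)\big)\,dz\le2Lr^2.$$
The set $B\cap[r,1-r]$ is a union of at most two intervals, so the integral over it is at most $16L\tau^2$. By hypothesis, the expectation of that integral is at least $2\lambda\tau(1-4\tau)$. ∎

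**Lemma 6.1.** *Fix $\alpha$. Let $1\le W\le n$ and $\epsilon W\to0$. The following hold uniformly over $n$, over $\theta_0,\theta\le W/n$, and over integers $0\le x\le W$.*

1. *$\phi_{\theta_0}(0)=\alpha+o(1)$, and $\phi_{\theta_0}(x+1)-\phi_{\theta_0}(x)=\alpha\epsilon\,(|x+1-k|-|x-k|+o(1))$.*
2. *Eventually, $|k-n\theta_0|\le3\sqrt W$.*
3. *$\beta^*(\theta_0,\theta)-\alpha\ge(1-o(1))\,\alpha\epsilon\,(n|\theta-\theta_0|-8\sqrt W)_+$.*

*Proof.* Write $\phi=\phi_{\theta_0}$ and $s(x)=|x+1-k|-|x-k|$. The function $\phi$ is $\epsilon$-Lipschitz and has mean $\alpha$ under $\theta_0$. Hence $|\phi(y)-\alpha|\le\epsilon(y+W)$ for all real $y\ge0$. By (2), $f(|y-k|-m)=\alpha\epsilon+O(\epsilon^2(y+W))$. Integrating gives, for every $x\ge0$,
$$\phi(x+1)-\phi(x)=\alpha\epsilon\,s(x)+O(\epsilon^2(x+W)).$$
This proves part 1. By (4), it also gives
$$\frac{\partial}{\partial\theta}\beta^*(\theta_0,\theta)=n\alpha\epsilon\,\big(\mathbb E\,s(X')+o(1)\big).\tag{9}$$

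The left side vanishes at $\theta_0$. There, $X'$ has variance at most $W$ and mean within one of $n\theta_0$. If $|k-n\theta_0|>3\sqrt W$, Chebyshev's inequality shows that $s(X')$ takes one of the values $\pm1$ with probability at least $3/4$. Then $|\mathbb E\,s(X')|\ge1/2$, which contradicts (9). This proves part 2.

Finally, $n\,\mathbb E\,s(X')$ is the derivative of $\mathbb E_\theta|X-k|$. By part 2,
$$\mathbb E_\theta|X-k|\ge n|\theta-\theta_0|-3\sqrt W,\qquad\mathbb E_{\theta_0}|X-k|\le4\sqrt W.$$
Integrating (9), and using $\beta^*\ge\alpha$, gives part 3. ∎

**Proof of Theorem 4.1.** The upper bound follows from Proposition 4.3, because $\eta$ is arbitrary. For the lower bound, let an $\epsilon'$-DP set $C$ invert the tests. We may assume $\epsilon'\le2\kappa(\alpha)\epsilon\ell$. Put $M=\lfloor1/(2\epsilon\ell^2)\rfloor$ and $W=2M$. Then $W\le n$, both $\epsilon W$ and $\epsilon'W$ tend to zero, and $\log M\sim\ell$.

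For $j=1,\dots,M$, choose a null value $\vartheta_j$ with center $j+1/2$. By Lemma 6.1(2) and the monotonicity of the center, $\vartheta_j\le W/n$ for small $\epsilon$.

Work under $Q_0$. Let $B$ be the union of the cells $[(j-1)/M,j/M)$ for which $\vartheta_j\notin C$. Let $q$ interpolate linearly between the values $q((x-1)/M)=r_x$ for $x=1,\dots,M+1$. Its Lipschitz constant is at most
$$L=M(e^{\epsilon'}-1)e^{\epsilon'M}=(1+o(1))M\epsilon'.$$

For $s$ in cell $j$, the function $p(s,\cdot)$ is the corresponding interpolant of $\phi_{\vartheta_j}$. It is constant on that cell. By Lemma 6.1(1), it increases away from the cell with slope at least $\lambda=(1-o(1))\alpha\epsilon M$. The same lemma gives $\mathbb E|B|\to\alpha$. Lemma 4.2(1), with $\tau=1/M$, now yields
$$(1-o(1))\,\alpha\epsilon\log M\le\epsilon'J(\alpha).\qquad∎$$

**Proof of Proposition 4.3.** All estimates are uniform in $n$, $\theta_0$ and $x\in\mathbb Z$, with constants depending only on $\alpha$ and $\eta$. Note that $\Lambda\sim\ell$ and $\epsilon_2/\omega_0\to0$.

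*Privacy.* Given $\Omega$, the density of $Y$ is $1+o(1)$ uniformly. It changes by at most $\epsilon_2$ when $X$ changes by one. Thus $(\Omega,Y)$ is $(1+o(1))\epsilon_2$-DP. Releasing $Z$ adds $\epsilon_1=o(\epsilon\ell)$, and the remaining steps are post-processing.

*The corner of $K$.* Let $\Gamma(v)=\int_{-\alpha/2}^{\alpha/2}g(u-v)\,du$. Its derivative is 2-Lipschitz. The Fourier series $g(y)=\frac2{\pi^2}\sum_{j=1,3,\dots}j^{-2}\cos(2\pi jy)$ gives
$$\Gamma(v)=\frac2{\pi^3}\sum_{j=1,3,\dots}\frac{\sin(\pi j\alpha)}{j^3}\cos(2\pi jv).$$
We use the identities
$$\sum_{i\in\mathbb Z}\frac1{(\omega+i)^2}=\frac{\pi^2}{\sin^2(\pi\omega)},\qquad\int_0^\infty\frac{1-\cos(c\omega)}{\omega^2}\,d\omega=\frac{\pi|c|}2.$$
For every integer $t$, they give
$$\int_0^{1/2}\big(\Gamma(0)-\Gamma(\omega t)\big)\frac{\pi^2\,d\omega}{\sin^2(\pi\omega)}=\int_0^\infty\frac{\Gamma(0)-\Gamma(\omega t)}{\omega^2}\,d\omega=J(\alpha)|t|.\tag{10}$$

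Since $g(y+1/2)=-g(y)$, the mean of $A_j$ given $X=x$ is
$$\alpha-\frac{\kappa(\alpha)\epsilon}{1-\eta}\int_{\omega_0}^{1/2}\Gamma(\omega(x-j))\frac{\pi^2\,d\omega}{\sin^2(\pi\omega)}.$$
The second difference of $\Gamma(\omega t)$ in $t$ is at most $2\omega^2$ in absolute value. The range $\omega<\omega_0$ therefore contributes $O(\omega_0)$ to the second difference of the left side of (10).

On the integers, $|x-k|=(1-s)|x-j|+s|x-j-1|$. Let $d(x)\in[0,2]$ be the second difference of this function, which vanishes unless $|x-k|<1$. We conclude that
$$\Delta^2K=\frac{\alpha\epsilon}{1-\eta}\,d+O(\epsilon\omega_0).\tag{11}$$
The density bounds for $Y$ also give $K=\alpha+o(1)$ and $|K(x+1)-K(x)|\le\epsilon_2$.

*Positivity.* Write $\phi=\phi_{\theta_0}$, $a=F(-m)\le\alpha$, and $v=\min\{\phi,1-\phi\}$. Put
$$\bar h=1-h-\chi=1-\phi-\chi(1-K).$$
Since $\phi\ge a$, we have $\chi K\le(1-\eta/2)\phi$ for small $\epsilon$. Next, $1-\phi(x)\ge(1-\alpha)e^{-\epsilon(|x-k|+1)}$ by (2). Also, $\sup_{t\ge0}e^{\epsilon t}/\cosh(\rho t)\to1$, because $\epsilon/\rho\to0$. Together, these give $\chi(1-K)\le(1-\eta/2)(1-\phi)$. Hence
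$$h\ge\eta v/2,\qquad\bar h\ge\eta v/2,\qquad0<\chi=O(v).\tag{12}$$

*Cancellation of the corner.* By (2), $f=\epsilon v(x)(1+O(\epsilon))$ within distance one of $|x-k|-m$. Wherever $d(x)\ne0$, we also have $v(x)=a(1+O(\epsilon))$. Therefore
$$\Delta^2\phi=\epsilon a\,d+O(\epsilon^2v).$$
The first differences of $\chi$ are $O(\rho\chi)$, and $\Delta^2\chi=O(\rho^2\chi)$. Wherever $d(x)\neq0$, we have $\chi(x)=(1-\eta)(a/\alpha)(1+O(\rho^2))$. The discrete product rule, (11) and (12) now give
$$\Delta^2(\chi K)=\chi\,\Delta^2K+O\big((\rho^2+\rho\epsilon_2)\chi\big)=\epsilon a\,d+O(\epsilon^2\ell^{5/4}v).$$
Subtracting, $\Delta^2h=O(\epsilon^2\ell^{5/4}v)$. The same bound holds for $\Delta^2\bar h=-\Delta^2h-\Delta^2\chi$.

*Conclusion.* By (12), each of $h$, $\bar h$ and $\chi$ has second difference bounded by $O(\epsilon^2\ell^{5/4})$ times its own value. On the other hand, $2\cosh\epsilon_1-2\ge\epsilon^2\ell^{3/2}$. For small $\epsilon$, the functions $h^\sharp$, $\bar h^\sharp$ and $\chi^\sharp$ are therefore nonnegative, and they sum to one. This shows that $0\le\psi\le1$.

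Given $X=x$, the variables $Z$ and $A$ are independent. By (3),
$$Q_x(\theta_0\notin C)=h(x)+\chi(x)K(x)=\phi_{\theta_0}(x).\qquad∎$$

**Proof of Proposition 4.4.** We first derive two inequalities that will also be used for Theorem 3.4. Let $C$ be an unbiased $\epsilon'$-DP set with $\beta_C-\alpha\ge\gamma(\beta^*-\alpha)$ for some $\gamma>0$. Let $1024<W\le n$, with $\epsilon W\to0$.

Under $Q_0$, put $B=\{s:sW/n\notin C\}$. Let $q(t)$ be the average of $r_x$ over $x\sim\mathrm{Binom}(n,tW/n)$. Then $p(s,t)=\beta_C(sW/n,tW/n)$. Since $|r_{x+1}-r_x|\le(e^{\epsilon'}-1)e^{\epsilon'x}$, identity (4) shows that $q$ is Lipschitz with constant
$$L=W(e^{\epsilon'}-1)\exp\big(W(e^{\epsilon'}-1)\big).$$
As $p(s,s)=\alpha$ and $q(0)=1$, we have $\big|\mathbb E|B|-\alpha\big|\le L$.

By Lemma 6.1(3), Lemma 4.2 applies with $\lambda=(1-o(1))\gamma\alpha\epsilon W$ and $\tau=8/\sqrt W$. It gives
$$(1-o(1))\,\gamma\alpha\epsilon W\big(\log(\sqrt W/8)-3\big)\le L\,J(\mathbb E|B|),\tag{13}$$
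and, if $C$ is an interval,
$$(1-o(1))\,\gamma\alpha\epsilon W\big(\sqrt W-32\big)\le64L.\tag{14}$$

Now take $\gamma=1$. For sets, we may assume $\epsilon'\le\kappa(\alpha)\epsilon\ell$. With $W=1/(\epsilon\ell^2)$, we have $L=(1+o(1))W\epsilon'\to0$, and (13) gives the claim. For intervals, we may assume $\epsilon'\le\epsilon^{2/3}$. With $W=\epsilon^{-2/3}$, we have $L=O(W\epsilon')$, and (14) gives the claim. ∎

**Proof of Theorem 3.4.** Put $\gamma=\alpha/5$, and fix any $\theta^*\in(0,1)$. We construct an unbiased $\epsilon$-DP interval that excludes $\theta^*$ with probability $\alpha+\gamma(\phi_{\theta^*}(x)-\alpha)$.

Let $N\subset(0,1)$ be a short closed interval centered at $\theta^*$. Let $w$ be the tent function supported on $N$ with $w(\theta^*)=1$. For $t\in(0,1)$, define
$$T_t(x)=\alpha+\gamma w(t)(\phi_t(x)-\alpha),$$
where $\phi_t$ is the DP-UMPU test of $\theta=t$. Each $T_t$ is an unbiased test of size $\alpha$.

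By Lemma 2.2, $t\mapsto\phi_t(x)$ is the maximum of two continuous monotone functions. Taking differentials in $t$, the measure $\xi=\sum_{x=0}^n|d\phi_t(x)|$ is therefore finite and has no atoms. On $N$, set
$$\zeta=2\gamma|dw|+\gamma(1+1/\epsilon)\xi.$$
Since $|dw|$ has total mass two, we can choose $N$ short enough that $\zeta(N)\le\alpha$. The product rule gives
$$\zeta+dT(x)\ge\gamma(|dw|+\xi/\epsilon),\qquad|dT(x+1)-dT(x)|\le\epsilon\gamma(|dw|+\xi/\epsilon).$$
The measures $\zeta+dT(x)$ are thus nonnegative, and they are within a factor $1+\epsilon$ of each other for adjacent $x$. Each has total mass $\zeta(N)$.

Consider the mechanism with the following outputs:

- $(0,t]$, with $t$ distributed according to the measure $\zeta+dT(x)$;
- $[t,1)$, with $t$ distributed according to the measure $\zeta$;
- the empty interval, with probability $\alpha-\zeta(N)$;
- $(0,1)$, with probability $1-\alpha-\zeta(N)$.

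These masses sum to one, and the mechanism is $\epsilon$-DP. It excludes each $\theta_0$ with probability $T_{\theta_0}(x)$, as required.

A UMAU interval $C$ must be as accurate as this competitor for every $\theta^*$, so $\beta_C-\alpha\ge\gamma(\beta^*-\alpha)$. Fix an integer $W=n_0$ with $\gamma\alpha(\sqrt W-32)>64$. With $\epsilon'=\epsilon\to0$, we have $L=(1+o(1))W\epsilon$. Inequality (14) then fails for all sufficiently small $\epsilon$, uniformly in $n\ge n_0$. ∎
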